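# Which Label Covering Ranks Best? A Fourth-Root Law for Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost.LC learns one score per label by minimizing a loss defined by a covering of the labels. We ask which covering to choose when the scores are sorted and judged by Coverage, the depth of the last relevant label. Suppose that no example has more than $s$ relevant labels. We prove that the weighted-positive covering attains at most $(27s/16)^{1/4}+O(1)$ times the Bayes-optimal Coverage. When there are enough labels, no symmetric covering improves this ratio by more than an additive constant. Among symmetric coverings that tie together at most $a$ relevant labels, the best ratio is $\Theta(s^{1/4}+\sqrt{s/a})$. Finally, covering pairs of labels brings the ratio down to 3 for every $s$.

## 1 Introduction

This paper studies the rankings produced by label covering. In the framework of Amit, Dekel and Singer [3], the user groups the labels of each example into possibly overlapping sets, and a prediction is charged once for every set in which it errs. Their algorithm, AdaBoost.LC, minimizes a convex relaxation of this charge. It is designed to get the signs of the scores right, but the scores can also be sorted.

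A standard measure of the resulting ranking is Coverage [14]. Imagine a clerk who reads down a ranked list of departments until every department concerned with a message has been found. Coverage counts the steps taken. Of the five coverings tested in [3], the best Coverage came from the *weighted-positive* covering (WP), which ties all the relevant labels together and leaves each irrelevant label alone. The authors saw no close connection between Coverage and any of their coverings, and drew no general conclusion.

We ask whether some covering is provably the best for Coverage. We compare the minimizer of each covering loss with the Bayes-optimal ranking, in the worst case over distributions with at most $s$ relevant labels. The answer is WP. Its ratio is

$$\left(\frac{27s}{16}\right)^{1/4}+O(1),$$

and no covering that is indifferent to the names of the labels does better, up to the additive constant. The Hamming covering, which corresponds to AdaBoost.MH, has ratio at least $\sqrt s-4$. The gain comes from tying relevant labels together, and its order stops improving once about $\sqrt s$ of them are tied.

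Earlier theory for multilabel ranking mostly concerns exact consistency. The pairwise rank loss is treated in [10, 11], and negative results for average precision appear in [5]. Additive approximate consistency was recently studied for the Jaccard measure [17]. The closest result on Coverage is that of Wu and Zhou [16], who show that it is optimized by a predictor that separates the relevant labels from the irrelevant ones on every example. Our results need no separability. We know of no earlier bound on the Coverage of any covering loss when the labels are noisy.

When the distribution of the relevant set is given explicitly, minimizing Coverage is the minimum latency set cover problem [12], a form of precedence-constrained scheduling. It has a 2-approximation [6], which is optimal under a variant of the Unique Games Conjecture [4]. The fourth root is thus a property of the covering loss and not a computational barrier. Indeed, we show that it disappears when AdaBoost.LC is applied to pairs of labels.

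Sec. 2 sets up the problem. Sec. 3 proves the upper bounds and Sec. 4 the matching lower bounds. Sec. 5 treats pairs of labels, and Sec. 6 discusses the scope of the results.

## 2 Problem Setting

The labels are $[k]=\{1,\dots,k\}$, and we identify a labeling with its nonempty set $Y$ of relevant labels. We write $[\![\cdot]\!]$ for the indicator of an event, and $z(A)=\sum_{l\in A}z_l$.

A *covering* $\mathcal A$ assigns to each $Y$ a family $\mathcal A(Y)$ of subsets of $[k]$, called cover-elements, whose union is $[k]$. Elements carry positive weights, and every sum over elements is weighted accordingly. Up to a common factor, rational weights are the multisets of [3]. The covering loss of a score vector $\mathbf f$ is

$$L(\mathbf f,Y)=\sum_{A\in\mathcal A(Y)}\log\Big(1+\sum_{l\in A\cap Y}e^{-f^l}+\sum_{l\in A\setminus Y}e^{f^l}\Big).$$

A covering is *symmetric* if $\mathcal A(\varphi Y)=\varphi\mathcal A(Y)$ for every permutation $\varphi$ of the labels. All five coverings tested in [3] are symmetric. The *width* of a covering is the largest value of $|A\cap Y|$ over $A\in\mathcal A(Y)$ and $|Y|\le s$.

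Fix an instance, let $p$ be the conditional distribution of $Y$, and let $p_l=\Pr[l\in Y]$. The risk $\mathbb E\,L(\mathbf f,Y)$ extends continuously to a map from $[-\infty,\infty]^k$ to $[0,\infty]$, and it has a unique minimizer $\mathbf f_p$. To see this, note that a minimizer has $f^l=+\infty$ if $p_l=1$ and $f^l=-\infty$ if $p_l=0$. In the remaining coordinates the risk is strictly convex and coercive, since every label is covered.

For a ranking $\pi$, which places label $l$ in position $\pi(l)$, define

$$\mathrm{Cov}(\pi,Y)=\max_{l\in Y}\pi(l)-1,\qquad C(\pi)=\mathbb E\,\mathrm{Cov}(\pi,Y),\qquad C^*=\min_\pi C(\pi).$$

The *Coverage ratio* $\alpha(\mathcal A,s)$ is the least $\alpha$ such that $C(\pi)\le\alpha C^*$ for every $p$ supported on sets of size at most $s$ and every $\pi$ that sorts $\mathbf f_p$ in nonincreasing order.

This ratio governs learning in the usual way. Suppose that the expected covering loss of a sequence of predictors tends to its infimum over measurable functions. Every subsequence has a further subsequence along which the conditional risks tend to their minima at almost every instance. By compactness the scores there tend to $\mathbf f_p$, so their rankings eventually sort $\mathbf f_p$. By Fatou's lemma, the upper limit of the expected Coverage is at most $\alpha(\mathcal A,s)$ times the Bayes-optimal Coverage.

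## 3 The Weighted-Positive Covering

For $w>0$ and $1\le a\le s$, define the covering $\mathrm{WP}(w,a)$ as follows. Each irrelevant label is an element of weight 1. The subsets of $Y$ of size $\min(a,|Y|)$ are elements that share a total weight $w$ equally. On sets of size at most $s$, the covering $\mathrm{WP}(w,s)$ is the WP covering of [3], where $w=6$ was used.

**Theorem 3.1.** *For every $k$, $s$ and $w$,*

$$\alpha(\mathrm{WP}(w,s),s)\le\left(\frac{27s}{16}\right)^{1/4}+2w+10 .$$

*Moreover, for every $a\le s$,*

$$\alpha(\mathrm{WP}(w,a),s)\le 2\sqrt{\frac sa+1+\frac{\sqrt s}{2}}+2w+3 .$$

The idea is that the boosting weights at the minimizer divide each label's slot in the ranking among the sets that contain it. This gives every set a length. We bound both $C^*$ and $C(\pi)$ in terms of these lengths.

*Proof.* Labels with $p_l=0$ come last in $\pi$ and may be placed last in an optimal ranking, so we discard them. Rename the others $0,1,2,\dots$ in an optimal order. Then $C^*=\mathbb E\max Y$, and each of

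$$\mathbb E|Y\setminus\{0\}|,\qquad \mathbb E(|Y|-1),\qquad \Pr[Y\ne\{0\}]$$

is at most $C^*$.

Let $z_l=\exp(-f_p^l)\in[0,\infty)$ and $Z(Y)=\max_{l\in Y}z_l$. With $A$ a uniformly random subset of $Y$ of size $\min(a,|Y|)$, put

$$q_l(Y)=\mathbb E_A\frac{[\![l\in A]\!]\,z_l}{1+z(A)},\qquad d_l(Y)=w(1+z_l)\,q_l(Y).$$

Both vanish for $l\notin Y$, and $\sum_l q_l(Y)\le1$. Setting the derivative of the risk in $f^l$ to zero gives

$$\mathbb E\,d_l(Y)=1-p_l. \tag{1}$$

This also holds when $p_l=1$, since then $z_l=0$.

As $\pi$ sorts the scores, $\mathrm{Cov}(\pi,Y)$ is at most the number of labels $l\ge1$ with $z_l\le Z(Y)$. Counting each such label as $p_l+(1-p_l)$, we obtain

$$C(\pi)\le C^*+\mathbb E\,H(Z(Y)),\qquad H(\theta)=\sum_{l\ge1:\ z_l\le\theta}(1-p_l). \tag{2}$$

*Step 1: sets in which label 0 has the lowest score.* Let $B$ be the family of sets with $0\in Y$ and $z_0=Z(Y)$. For an integer $n\ge1$, split $H(z_0)$ into the terms with $l<n$ and those with $l\ge n$. By Eq. (1),

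$$H(z_0)\le n-1+\frac{w(1+z_0)}{n}\,\mathbb E\sum_l l\,q_l(Y)\le n-1+\frac{w(1+z_0)}{n}\,C^*. \tag{3}$$

For $Y\in B$ we have $1+z(A)\le|A|(1+z_0)$ and $\Pr_A[0\in A]=|A|/|Y|$, so $d_0(Y)\ge wz_0/|Y|$. Since $\mathbb E\,d_0\le1$,

$$w(1+z_0)\,\mathbb E\frac{[\![Y\in B]\!]}{|Y|}\le w+1 .$$

Applying Eq. (3) with $n=|Y|$ therefore gives

$$\mathbb E\big[[\![Y\in B]\!]\,H(Z(Y))\big]\le(w+2)\,C^*. \tag{4}$$

*Step 2: lengths.* Let $Y'$ be an independent copy of $Y$. For a nonnegative function $u$ on sets, define

$$M(u)=\mathbb E\min\{u(Y),u(Y')\}=\int_0^\infty\Pr[u(Y)>t]^2\,dt .$$

This is the form that the optimal cost takes under Smith's rule [15], and its inner-product structure was exploited for scheduling in [7]. The functional $M$ is monotone, positively homogeneous and superadditive. By the Cauchy–Schwarz inequality, for nonnegative $\zeta,u$ and any $\gamma>0$,

$$\mathbb E\min\{\zeta(Y),u(Y')\}\le\sqrt{M(\zeta)M(u)}\le\tfrac12M(\gamma u+\zeta/\gamma). \tag{5}$$

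Define the *length* of a set by $\lambda(Y)=\sum_{l\ge1}d_l(Y)$. For each integer $c\ge0$, Eq. (1) gives

$$\mathbb E\big[\lambda(Y')[\![\max Y'\le c]\!]\big]\le\sum_{l=1}^c\mathbb E\,d_l\le c .$$

Hence, by the symmetry between $Y$ and $Y'$,

$$M(\lambda)\le2\,\mathbb E\big[\lambda(Y')[\![\max Y'\le\max Y]\!]\big]\le2C^*. \tag{6}$$

*Step 3: the lowest score of a set.* Put $\zeta(Y)=wZ(Y)$ for $Y\notin B$, and $\zeta(Y)=0$ for $Y\in B$. For $Y\notin B$ choose $r\in Y$ with $z_r=Z(Y)$, so that $r\ne0$. Split the length as $\lambda=\rho+v$, where $\rho=d_r(Y)$.

Let $\tau=s/a$, let $\beta=|A|/|Y|\ge1/\tau$, and let $D=\tau(1+z_r)+z(Y\setminus\{r\})$. Given $l\in A$, every other label of $Y$ belongs to $A$ with probability at most $\beta$. Jensen's inequality thus gives, for $l\in Y$,

$$q_l(Y)\ge\frac{\beta z_l}{1+z_l+\beta z(Y\setminus\{l\})}\ge\frac{z_l}{\tau(1+z_l)+z(Y\setminus\{l\})}\ge\frac{z_l}{D}.$$

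The last step uses $\tau\ge1$ and $z_l\le z_r$. It follows that $d_l(Y)\ge wz_l(1+z_l)/D$. We now expand $D$ and apply Cauchy–Schwarz to the last sum:

$$\zeta=\frac{wz_r}{D}\Big(\tau(1+z_r)+[\![0\in Y]\!]z_0+\sum_{l\in Y\setminus\{0,r\}}z_l\Big)\le(\tau+1)\rho+\sqrt{s\rho v}. \tag{7}$$

In particular $\zeta\le b\lambda$ for every set, where $b=\tau+1+\sqrt s/2$.

*Step 4: the second bound.* By Eq. (1), $H(\theta)=\mathbb E\,h(Y',\theta)$, where

$$h(Y',\theta)=\sum_{l\ge1:\ z_l\le\theta}d_l(Y')\le\min\{w+w\theta,\ \lambda(Y')\}. \tag{8}$$

The set $\{0\}$ lies in $B$, so $\Pr[Y\notin B]\le C^*$. Eqs. (5), (6) and (8) now yield

$$\mathbb E\big[[\![Y\notin B]\!]H(Z(Y))\big]\le wC^*+\sqrt{M(\zeta)M(\lambda)}\le(w+2\sqrt b)\,C^*.$$

Together with Eqs. (2) and (4), this proves the second bound.

*Step 5: the sharp constant.* Let $a=s$, so that $\tau=1$ and $b=2+\sqrt s/2$. Call a set *peaked* if it lies outside $B$ and satisfies $\zeta\ge b\lambda/2$. Put $u=v$ on peaked sets and $u=\lambda$ on all others.

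Take $Y\notin B$. If $Y'$ is peaked and $Z(Y')\le Z(Y)$, then

$$\lambda(Y')\le2\zeta(Y')/b\le2\zeta(Y)/b\le2\lambda(Y).$$

In every other case $h(Y',Z(Y))\le u(Y')$, because either $Y'$ is not peaked or its term $\rho$ is absent from the sum in Eq. (8). In all cases, then,

$$h(Y',Z(Y))\le w+\min\{\zeta(Y),u(Y')\}+2\min\{\lambda(Y),\lambda(Y')\}. \tag{9}$$

Choose $\gamma=(s/3)^{1/4}$, so that $\sqrt s/\gamma=\sqrt3\,\gamma$. On a peaked set, Eq. (7) and the inequality $\sqrt{3\rho v}\le(3\rho+v)/2$ give

$$\gamma u+\frac\zeta\gamma\le\gamma\big(v+\sqrt{3\rho v}\big)+\frac{2\rho}{\gamma}\le\Big(\frac{3\gamma}2+\frac2\gamma\Big)\lambda .$$

On any other set $\zeta\le(1+\sqrt s/4)\lambda$, and the same bound holds because $1+\sqrt3/4<3/2$. Taking expectations in Eq. (9) and using Eqs. (5) and (6),

$$\mathbb E\big[[\![Y\notin B]\!]H(Z(Y))\big]\le\Big(w+\frac{3\gamma}2+\frac2\gamma+4\Big)C^*.$$

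With Eqs. (2) and (4), the ratio is at most $3\gamma/2+2/\gamma+2w+7$. Finally, $3\gamma/2=(27s/16)^{1/4}$ and $2/\gamma<3$. ∎

## 4 A Lower Bound for All Symmetric Coverings

A covering can be far more elaborate than WP. It may mix relevant and irrelevant labels in one element, use elements of all sizes, and let the weights depend arbitrarily on $k$ and $|Y|$. The next theorem shows that this freedom gains at most an additive constant.

**Theorem 4.1.** *For every $s$ there is a $k_0$ such that, for all $k\ge k_0$, every symmetric covering $\mathcal A$ of width at most $a$ satisfies*

$$\alpha(\mathcal A,s)\ge\max\left\{\Big(\frac{27s}{16}\Big)^{1/4},\ \sqrt{\frac sa}\right\}-4 .$$

*The bound holds however ties between scores are broken.*

The proof builds a gadget in which every symmetric covering underrates some labels. Copies of it are stacked at many scales, so that the common labels of each scale overtake the rare labels of the preceding one.

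*Proof.* Let $n=s-2$, and let $m\ge2$, $g\ge2$ and $T\ge1$ be integers to be chosen. Label 1 is always relevant. A *gadget of mass $\nu$* has $n$ core labels and $m$ optional labels. It contributes $m$ sets, each of mass $\mu(Y)=\nu/m$. Each set consists of label 1, the whole core, and one optional label.

For $i=0,\dots,T$, level $i$ consists of $g^i$ gadgets of mass $g^{-2i}$. Different gadgets use disjoint core and optional labels, and $V$ denotes the set of all these labels. For small $\delta>0$, give each of the above sets probability $\delta\mu(Y)$, and give the remaining probability to $\{1\}$.

*Step 1: the limit $\delta\to0$.* At the minimizer, label 1 has score $+\infty$ and unused labels have score $-\infty$, so they drop out of the loss. For $l\in V$ write $e^{-f^l}=z_l/\delta$. For $A\in\mathcal A(Y)$ write $A^+=A\cap Y\cap V$.

Let $\kappa>0$ be the total weight of the elements of $\mathcal A(\{1\})$ that contain a given irrelevant label. By symmetry it does not depend on that label. For fixed $\mathbf z$, the loss on $\{1\}$ is $\delta\kappa\sum_{l\in V}1/z_l+O(\delta^2)$. On any other set, an element contributes $\log(1/\delta)+\log z(A^+)+O(\delta)$ if $A^+\ne\emptyset$, and $O(\delta)$ otherwise. After division by $\delta$ and subtraction of a term independent of $\mathbf z$, the risk therefore converges pointwise to

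$$R_0(\mathbf z)=\kappa\sum_{l\in V}\frac1{z_l}+\sum_Y\mu(Y)\sum_{A\in\mathcal A(Y):\,A^+\ne\emptyset}\log z(A^+).$$

All these functions are convex in the variables $u_l=\log z_l$, and $R_0$ is strictly convex. It is also coercive. Indeed, every label of $V$ lies in some $A^+$, so there are $c_1,c_2>0$ with

$$R_0\ge\kappa e^{-u_{\min}}+c_1u_{\min}+c_2(u_{\max}-u_{\min}).$$

Pointwise convergence of finite convex functions is locally uniform [13, Theorem 10.8]. Hence the minimizers converge to the unique minimizer of $R_0$, and every strict inequality between its coordinates persists for small $\delta$.

*Step 2: one gadget.* The function $R_0$ is a sum of separate terms, one per gadget. By symmetry and uniqueness, the minimizer for a gadget of mass 1 takes one value $z_C$ on the core and one value $z_O$ on the optional labels. Rescaling $\mathbf z$ changes the logarithmic terms only by a constant, so for mass $\nu$ the two values are $z_C/\nu$ and $z_O/\nu$.

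We bound $t=z_O/z_C$ from below. Fix a set $Y$ of a gadget of mass 1, its optional label $o$, and a core label $c$. For $l\in\{c,o\}$ put

$$G_l=\sum_{A\in\mathcal A(Y):\ l\in A}\frac1{z(A^+)}.$$

Stationarity of $R_0$ reads $\kappa/z_C^2=G_c$ and $\kappa/z_O^2=G_o/m$. Therefore

$$t^2=m\,G_c/G_o. \tag{10}$$

Elements containing both $c$ and $o$ contribute equally to $G_c$ and $G_o$. Exchanging $c$ and $o$ matches the other elements of the two sums and preserves their weights. It turns a denominator $z_C+x$ into $z_O+x$, where $x\ge0$. If $t<1$, this gives $G_o\le G_c/t$, and Eq. (10) yields the contradiction $t\ge m$. Thus $t\ge1$. The same matching now gives $G_o\le G_c$, and so

$$t\ge\sqrt m. \tag{11}$$

Next, let $N$ be the total weight of the elements containing $c$, which is also that of the elements containing $o$. Clearly $z_OG_o\le N$. An element containing $c$ holds at most $a-1$ of the other $n$ labels of $Y\cap V$. By symmetry, the elements containing both $c$ and $o$ have weight at most $N(a-1)/n$. Each remaining element that contains $c$ has $z_C/z(A^+)\ge1/a$. Eq. (10) then gives

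$$t=m\,\frac{z_CG_c}{z_OG_o}\ge\frac ma\Big(1-\frac{a-1}{n}\Big). \tag{12}$$

*Step 3: the two rankings.* Suppose that $g^2<t$. The cores of levels $i$ and $i+1$ have values at most $g^{2i+2}z_C<g^{2i}z_O$. For small $\delta$ they therefore have strictly higher scores than every optional label of level $i$. Level $i$ has total mass $g^{-i}$, so every ranking $\pi$ that sorts the scores satisfies

$$C(\pi)/\delta\ge\sum_{i=0}^{T-1}g^{-i}\,n\,(g^i+g^{i+1})=Tn(g+1).$$

For comparison, rank label 1 first and then list the gadgets one after another, level by level. The set $\{1\}$ costs nothing. A set in the $j$th gadget of level $i$ costs at most $(n+m)\big(g^i/(g-1)+j\big)$. Summing,

$$C^*/\delta\le(n+m)\sum_{i=0}^T\Big(\frac{g+1}{2(g-1)}+\frac{g^{-i}}2\Big)\le(n+m)(T+2)\,\frac{g+1}{2(g-1)} .$$

Consequently,

$$\alpha(\mathcal A,s)\ge\frac{T}{T+2}\cdot\frac{2n}{n+m}\cdot(g-1). \tag{13}$$

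*Step 4: parameters.* The first bound is trivial for $s<53$. For $s\ge53$ take

$$g=\big\lfloor((s-5)/3)^{1/4}\big\rfloor,\qquad m=g^4+1\le n/3,\qquad T=4g.$$

Eq. (11) gives $g^2<t$, and Eq. (13) gives a ratio of at least $\frac32(g-1)-\frac34$. Since $g\ge(s/3)^{1/4}-1.1$, this is at least $(27s/16)^{1/4}-4$.

The second bound is trivial unless $s/a>16$. In that case take $m=n$, so that Eq. (12) gives $t\ge s/a-2$. Let $g$ be the largest integer with $g^2<s/a-2$, and let $T=2g$. Eq. (13) gives a ratio of at least

$$g-2\ge\sqrt{s/a-2}-3\ge\sqrt{s/a}-4 .$$

In both cases the number of labels used is bounded in terms of $s$ alone. ∎

Theorems 3.1 and 4.1 show that WP, with any fixed weight, is optimal among symmetric coverings up to an additive constant. They also show that the best ratio at width $a$ is $\Theta(s^{1/4}+\sqrt{s/a})$. By Eq. (13), for large $s$ a fraction $1-\epsilon$ of the leading term is already forced with $k=s^{O(1/\epsilon)}$ labels.

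The distribution in the proof has small Bayes Coverage, which is what lets one argument handle arbitrary weights. For $\mathrm{WP}(w,a)$ this is unnecessary. Omit the set $\{1\}$, use $K$ times as many gadgets at each level, and normalize. The risk splits exactly over gadgets, and each term is as before with $\delta$ of order $1/K$. Both estimates in Step 3 gain a factor $K^2$. Hence Eq. (13) holds for large $K$, while $C^*\to\infty$.

## 5 Covering Pairs of Labels

We now keep the covering loss and change what is covered. Treat each pair of labels as a label of a new problem, with a score $F^{rl}=-F^{lr}$ that expresses a preference for $r$ over $l$. For each $l\notin Y$, tie together the requirements that $r$ be preferred to $l$, over all $r\in Y$. The covering loss is

$$L(\mathbf F,Y)=\sum_{l\notin Y}\log\Big(1+\sum_{r\in Y}e^{-F^{rl}}\Big). \tag{14}$$

Pairs inside $Y$ or outside $Y$ are left uncovered, which affects neither AdaBoost.LC nor its progress bound. This grouping is a domination decomposition in the sense of Dekel, Manning and Singer [9]. They use differences of label scores, whereas here the pair scores are free.

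The scores define a tournament in which $r$ *beats* $l$ if $F^{rl}>0$, with ties oriented arbitrarily. We turn it into a ranking $\pi_{\mathbf F}$ by QuickSort. That is, we choose a uniformly random pivot, place the labels that beat it before it and the others after it, and recurse on both sides.

Ailon and Mohri [1] showed that this procedure preserves the expected pairwise error in bipartite ranking. The next lemma gives a counterpart for Coverage. Its closest relative is the theorem of Correa and Schulz [8] and Ambühl and Mastrolilli [2] that precedence-constrained scheduling reduces to vertex cover. Here the rounding must work without knowing the distribution of $Y$.

**Lemma 5.1.** *Let $Y$ and $D$ be disjoint subsets of a tournament on $V$, such that every member of $Y$ beats every member of $D$. The expected number of labels that QuickSort places after all members of $Y$ is at least $|D|$.*

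*Proof.* We use induction on $|V|$. If $Y$ is empty, all of $V$ is counted and the claim is clear. Otherwise, for a pivot $v$, let $U_v$ be the labels that beat $v$ and $W_v$ the labels that $v$ beats.

If $v\in D$, then $Y\subseteq U_v$. By induction on $U_v$, the conditional expectation is at least

$$1+|W_v|+|D\cap U_v|=|D|+|W_v\setminus D|.$$

If $v\notin D$, induction on $W_v$ with the sets $Y\cap W_v$ and $D\cap W_v$ gives at least

$$|D\cap W_v|=|D|-|D\cap U_v|.$$

The sums $\sum_{v\in D}|W_v\setminus D|$ and $\sum_{v\notin D}|D\cap U_v|$ both count the pairs in which a member of $D$ beats a non-member. They cancel when we average over $v$. ∎

Every ranking has Coverage at least $|Y|-1$. We state the guarantee for the *excess* $\mathrm{Cov}(\pi,Y)-(|Y|-1)$, which is the number of irrelevant labels above the last relevant one. Let $X(\pi)$ be its expectation and $X^*=\min_\pi X(\pi)$. A ratio for $X$ implies the same ratio for $C$.

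**Theorem 5.2.** *Let $p$ be any distribution, and suppose that the risk of $\mathbf F$ under Eq. (14) is within $\Delta$ of its infimum. Then*

$$\mathbb E\,X(\pi_{\mathbf F})\le3X^*+2\sqrt{2k\Delta}.$$

*Proof.* Say that $\mathbf F$ *errs* on $l\notin Y$ if $l$ beats some member of $Y$. Apply Lemma 5.1 with $D$ the set of irrelevant labels on which $\mathbf F$ does not err. It shows that $\mathbb E\,X(\pi_{\mathbf F})$ is at most the expected number of errors.

Let $\sigma$ be an optimal ranking. Let $N$ be the expected number of errors on labels that $\sigma$ places after all of $Y$. The other errors number at most $X^*$ in expectation, so it remains to bound $N$.

Put $\xi^{rl}=1$ if $\sigma$ places $r$ before $l$, and $\xi^{rl}=-1$ otherwise. Let $\phi(t)$ be the risk of $\mathbf F+t\boldsymbol\xi$. The second derivative of each term of Eq. (14) is the variance of a variable in $[-1,1]$, so $\phi''\le k$. Since $\phi\ge\phi(0)-\Delta$ everywhere, we get $|\phi'(0)|\le\sqrt{2k\Delta}$.

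Consider the term of a label $l\notin Y$, and let $S=\sum_{r\in Y}e^{-F^{rl}}$. If $\sigma$ places $l$ after all of $Y$, the derivative of this term at zero is $-S/(1+S)\le0$. If in addition $\mathbf F$ errs on $l$, then $S\ge1$ and the derivative is at most $-1/2$. For any other $l$ the derivative is at most 1. Hence $\phi'(0)\le X^*-N/2$, which gives $N\le2X^*+2\sqrt{2k\Delta}$. ∎

By Jensen's inequality, the same bound holds after averaging over instances. If the inner sums of Eq. (14) are multiplied by a constant $K\ge1$, the value $1/2$ in the proof becomes $K/(K+1)$ and the ratio becomes $2+1/K$.

## 6 Discussion

Our results concern worst-case distributions and unrestricted predictors. They do not account for the error caused by a limited base class or a finite sample. Nor do they explain the small gaps measured in [3], where most documents have two to four relevant labels and our additive constants dominate. For instance, the weighted-negative covering has width 1, yet it came a close second in those experiments. We have not proved upper bounds for the zero-one and two-sets coverings, and the lower bound leaves asymmetric coverings open.

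Within these limits, the covering that gave the best Coverage in [3] is also the best symmetric covering in the worst case, including the leading constant. Tying the relevant labels together reduces the ratio from the square root of their number to the fourth root, and covering pairs of labels removes the dependence altogether.
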